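\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\hulc}{\textsc{HulC}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\CI}{\widehat{\mathrm{CI}}}
\newcommand{\half}{\tfrac12}
\title{\bf The \hulc{} Revisited: Coverage from an Even Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the coverage theorem for the \hulc, the confidence interval of Kuchibhotla, Balakrishnan and Wasserman formed from the range of independent estimates. The miscoverage probability is at most a polynomial in signed median biases whose odd terms cancel and whose remaining coefficients are positive. Validity and exactness can then be read off term by term. The argument allows non-identically distributed estimators and point masses at the target, and it uses no optimization, induction or case analysis. The same expansion gives the guarantees under a misspecified or estimated median bias. Together with a volume computation, it also gives the guarantee under unimodality, with a smaller constant and one hypothesis fewer.
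\end{abstract}

\section{Introduction}\label{sec:intro}
Most confidence intervals are built by approximating the distribution of an estimator. An older idea uses only the signs of the errors: the range of several independent observations misses their median only when all of them fall on the same side of it \citep{thompson}; see also the typical values of \citet{hartigan}. \citet{kbw}, henceforth KBW, turned this idea into a general method, the \hulc. One splits the data into $B$ batches, computes an estimate on each, and reports the range. Their main result, Theorem~1 of that paper, says that a suitably randomized $B$ gives coverage at least $1-\alpha$ whenever the median bias is at most a known $\Delta$. It also gives conditions under which the coverage is exactly $1-\alpha$.

The theorem has one non-trivial step. If $p_j$ and $q_j$ are the probabilities that the $j$-th estimate is too large and too small, one must show that
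\begin{equation}\label{eq:step}
\prod_{j=1}^B p_j+\prod_{j=1}^B q_j\le(\half+\Delta)^B+(\half-\Delta)^B .
\end{equation}
KBW assert this as a consequence of the definition of $\Delta$. An argument is needed, since bounding the two products separately gives only $2(\half+\Delta)^B$. For identically distributed estimators, \citet{jain} prove a multivariate version, first without mass at the target and then in general by a coupling. The simplest complete argument we know is that of \citet[proof of Theorem~1(i)]{he}, who maximizes the convex function $p^B+q^B$ over a polygon. It too assumes identical distributions, whereas the \hulc{} permits unequal batches and heterogeneous data.

In this paper, we obtain~\eqref{eq:step} in full generality by multiplying out. For real $b_1,\ldots,b_B$,
\begin{equation}\label{eq:even}
\prod_{j=1}^B(\half+b_j)+\prod_{j=1}^B(\half-b_j)
~=~2^{1-B}\sum_{\substack{J\subseteq\{1,\ldots,B\}\\ |J|\text{ even}}}\ \prod_{j\in J}(2b_j).
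\end{equation}
If all $|b_j|\le\Delta$, every term on the right is at most its value at $b_1=\cdots=b_B=\Delta$. With $b_j$ a signed median bias, this is the whole proof. The identity itself is classical. It is the device behind the parity lemma of \citet{gallager}, and it is the Fourier expansion of the event that $B$ signs agree; see \citet{odonnell} for such expansions. Our contribution is to use it here and to show that it also shortens the proofs of the other three theorems of KBW.

Section~\ref{sec:hulc} states the main theorem and its extension to a misspecified median bias, and compares our proof with earlier ones. Sections~\ref{sec:adaptive} and~\ref{sec:unimodal} treat the adaptive and unimodal variants, and Section~\ref{sec:conclusions} concludes. The proofs are in the supplement, whose sections carry the prefix ``S.'' None of them relies on a result from the works cited.

\section{The \hulc: Coverage from an Even Expansion}\label{sec:hulc}
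This section has two results.
\begin{enumerate}
\item Theorem~\ref{thm:main} is the main theorem. Its entire proof is Section~\ref{app:main}.
\item Theorem~\ref{thm:misspecified} bounds the change in coverage when the median bias is misspecified.
\end{enumerate}
Our Theorems 1--4 are numbered to match their counterparts in KBW.

\subsection{\hulc{} with known median bias}
The median bias of an estimator $\est$ of $\theta_0\in\mathbb{R}$ is
\[
\mbox{Med-Bias}_{\theta_0}(\est):=\left(\half-\min\{\PP(\est\ge\theta_0),\,\PP(\est\le\theta_0)\}\right)_+ .
\]
Given estimators $\est_1,\ldots,\est_B$, write
\[
H_B:=\Big[\min_{j\le B}\est_j,\,\max_{j\le B}\est_j\Big]
\qquad\mbox{and}\qquad
P(B;\gamma):=(\half+\gamma)^B+(\half-\gamma)^B.
\]
Exact coverage will follow from the condition that, for all $j$,
\begin{equation}\label{eq:exact}
\PP(\est_j=\theta_0)=0,\qquad
\PP(\est_j\le\theta_0)=\PP(\est_1\le\theta_0),\qquad
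\mbox{Med-Bias}_{\theta_0}(\est_j)=\gamma .
\end{equation}

\begin{lem}\label{lem:hull}
If $\est_1,\ldots,\est_B$ are independent with median bias at most $\gamma\in[0,\half]$, then $\PP(\theta_0\notin H_B)\le P(B;\gamma)$. Equality holds under~\eqref{eq:exact}.
\end{lem}

We now describe the procedure. Fix $\alpha\in(0,1)$ and $\Delta\in[0,\half)$. Let $B_{\alpha,\Delta}$ be the least $B\ge1$ with $P(B;\Delta)\le\alpha$. It is at least $2$, because $P(1;\Delta)=1$. Draw $U$ uniformly from $[0,1]$, independently of everything else, and set
\[
\tau_{\alpha,\Delta}:=\frac{\alpha-P(B_{\alpha,\Delta};\Delta)}{P(B_{\alpha,\Delta}-1;\Delta)-P(B_{\alpha,\Delta};\Delta)},
\qquad
B^*:=B_{\alpha,\Delta}-\mathbf{1}\{U\le\tau_{\alpha,\Delta}\}.
\]
The choice of $\tau_{\alpha,\Delta}$ says precisely that
\begin{equation}\label{eq:calibration}
\E[P(B^*;\Delta)]=\alpha .
\end{equation}
The \hulc{} splits $X_1,\ldots,X_n$ into $B^*$ disjoint batches of any sizes, computes $\est_j$ from the $j$-th batch, and returns $\CI_{\alpha,\Delta}:=H_{B^*}$.

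Throughout, $n$ is large enough for the split to be made. The partition used for each number of batches is chosen independently of the data. Hypotheses on the estimators are understood to hold for each partition that can be used, so we may treat the partitions as fixed.

\begin{thm}\label{thm:main}
Let $X_1,\ldots,X_n$ be independent, and let the batch estimators have median bias at most $\Delta$. Then
\[
\PP(\theta_0\in\CI_{\alpha,\Delta})\ge1-\alpha .
\]
If the estimators satisfy~\eqref{eq:exact} with $\gamma=\Delta$, then $\PP(\theta_0\in\CI_{\alpha,\Delta})=1-\alpha$.
\end{thm}

\subsection{\hulc{} with misspecified median bias}
In applications $\Delta$ is often a limiting value, and the finite-sample median bias differs from it. The expansion~\eqref{eq:even} also shows how $P$ responds to such a change. The next two results are proved in Section~\ref{app:misspecified}.

\begin{lem}\label{lem:compare}
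For every integer $k\ge1$, every $\gamma\in[0,\half]$ and every $x\ge0$,
\begin{gather}
P(k;\gamma)\le P(k;\gamma+x)\le(\half+x+\gamma)^k+(\half+x-\gamma)^k\le(1+2x)^kP(k;\gamma),\label{eq:first}\\
P(k;x)\le\left\{1+2k(k-1)x^2(1+2x)^{k-2}\right\}P(k;0).\label{eq:second}
\end{gather}
\end{lem}

With $B=B_{\alpha,\Delta}$, define the increasing function
\[
\rho(x):=\begin{cases}1+2B(B-1)x^2(1+2x)^{B-2},&\mbox{if }\Delta=0,\\ (1+2x)^B,&\mbox{if }\Delta>0.\end{cases}
\]

\begin{thm}\label{thm:misspecified}
Let $X_1,\ldots,X_n$ be independent, and let the batch estimators have median bias at most $\widetilde\Delta\in[0,\half]$. Then
\[
\PP(\theta_0\notin\CI_{\alpha,\Delta})\le\alpha\,\rho(|\widetilde\Delta-\Delta|).
\]
If~\eqref{eq:exact} holds with $\gamma=\widetilde\Delta$, this probability is at least $\alpha/\rho(|\widetilde\Delta-\Delta|)$, and it is at least $\alpha$ when $\Delta=0$.
\end{thm}

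For $\Delta=0$ this is Theorem~2 of KBW, and for $\Delta>0$ it is their Remark~2.2. The error at $\Delta=0$ is quadratic because~\eqref{eq:even} has no linear term.

\begin{rem}
Each of the two lower bounds is printed in the arXiv text of KBW with one part of~\eqref{eq:exact} missing. In both cases their proof uses the missing part, and it cannot be dropped. Their Theorem~2 omits $\PP(\est_j=\theta_0)=0$, but $\est_j\equiv\theta_0$ has miscoverage zero. Their Remark~2.2 omits the second part of~\eqref{eq:exact}. For $\alpha=P(2;\Delta)$, however, two continuous estimators with median bias $\Delta>0$ in opposite directions have miscoverage $\half-2\Delta^2<\alpha$. Theorem~\ref{thm:main} needs no such amendment.
\end{rem}

\subsection{Comparison with earlier proofs}
We keep two immediate steps from KBW: writing the miscoverage probability as a sum of two products, and averaging over $B^*$. Theorem~\ref{thm:main} never had a long proof, and the simplification lies in the step between these two. To reach full strength from the argument of \citet{he}, one would first reduce to a common pair $(p,q)$, for example by the arithmetic--geometric mean inequality. One would then invoke convexity and compare the vertices of the feasible polygon. Here a termwise comparison replaces all three operations, and the equality case is visible in the same line. Mass at the target is absorbed into the definition of $b_j$. That definition is an explicit one-dimensional form of the redistribution of boundary mass in \citet{jain}, and it needs no coupling.

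The savings are larger for the other theorems. Theorem~\ref{thm:misspecified} no longer needs a Taylor expansion. Theorem~\ref{thm:adaptive} avoids the perturbation analysis of the quotient $\tau_{\alpha,\Delta}$, as well as a numerical bound that KBW read from a plot. Theorem~\ref{thm:unimodal} replaces Stieltjes integrals against $B$ different distributions, and the ratio estimate that follows them, by one volume and~\eqref{eq:first}.

\section{\textsc{Adaptive HulC}}\label{sec:adaptive}
Let $\widehat\Delta\in[0,\half]$ be any estimate of $\Delta\in[0,\half)$, possibly computed from the same data. The \textsc{Adaptive HulC} interval $\CI^{\mathrm{sub}}_\alpha$ is the \hulc{} run with $\widehat\Delta$ in place of $\Delta$. Let $\CI^{(0)}_\alpha$ and $\CI^{(1)}_\alpha$ be the hulls from $B_{\alpha,\widehat\Delta}-1$ and $B_{\alpha,\widehat\Delta}$ batches. These intervals may be defined arbitrarily when the split cannot be made.

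Write $B=B_{\alpha,\Delta}$, $P_0=P(B-1;\Delta)$ and $P_1=P(B;\Delta)$. The tolerance used by KBW is
\[
C_{\alpha,\Delta}:=\begin{cases}
B^{-1}W_0\big(\sqrt{(\alpha/P_1-1)/2}\big),&\mbox{if }\Delta=0,\\[2pt]
\half\big(\min\{\alpha/P_1,\,P_0/\alpha\}^{1/B}-1\big),&\mbox{if }\Delta>0,
\end{cases}
\]
where $W_0$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$. The following result is proved in Section~\ref{app:adaptive}.

\begin{thm}\label{thm:adaptive}
Let $X_1,\ldots,X_n$ be independent. Suppose that the estimators from the splits into $B-1$ and $B$ batches have median bias at most $\Delta_{n,\alpha}\in[0,\half]$, and put $\kappa:=\rho(|\Delta_{n,\alpha}-\Delta|)$. Then
\begin{equation}\label{eq:adaptive-fixed}
\max\left\{\half\PP(\theta_0\notin\CI^{(0)}_\alpha),\ \PP(\theta_0\notin\CI^{(1)}_\alpha)\right\}
\le\PP(B_{\alpha,\widehat\Delta}\ne B)+\alpha\kappa .
\end{equation}
Moreover, for $0\le\eta\le C_{\alpha,\Delta}$,
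\begin{equation}\label{eq:adaptive-random}
\left|\PP(\theta_0\notin\CI^{\mathrm{sub}}_\alpha)-\PP(\theta_0\notin\CI_{\alpha,\Delta})\right|
\le\PP(|\widehat\Delta-\Delta|>\eta)+\alpha\kappa\times
\begin{cases}6B^2\eta^2e^{2B\eta},&\mbox{if }\Delta=0,\\ 8B\eta/(\half-\Delta),&\mbox{if }\Delta>0.\end{cases}
\end{equation}
\end{thm}

KBW take $\Delta$ to be the median bias of a limiting distribution. They take $\Delta_{n,\alpha}$ to be the largest median bias over batch sizes in $[n/(2B),2n/B]$, a range that covers both balanced splits. Their Theorem~3 follows from ours. Its bounds have a factor at least as large in place of $\kappa$, a factor $2$ on the probability on the right of~\eqref{eq:adaptive-random}, and $6\sqrt e$ in place of $8$.

\section{Coverage under Unimodality}\label{sec:unimodal}
A distribution function is unimodal at zero if it is convex on $(-\infty,0]$ and concave on $[0,\infty)$. Following \citet{lanke}, KBW exploit this shape by extending the hull on each side by $t\ge0$ times its length. The number of batches $B^*$ is chosen as in Section~\ref{sec:hulc}, with $P(B;\Delta)$ replaced by
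\[
Q(B;t,\Delta):=(1+t)^{1-B}P(B;\Delta).
\]
Thus $\E[Q(B^*;t,\Delta)]=\alpha$ and $B^*\le B_{\alpha,t,\Delta}:=\min\{B\ge1:Q(B;t,\Delta)\le\alpha\}$. The value $\Delta=\half$ is now allowed, provided $t>0$ so that this minimum exists. Call the resulting interval $\CI^{\mathrm{mode}}_\alpha$. The following result is proved in Section~\ref{app:unimodal}.

\begin{thm}\label{thm:unimodal}
Let $F$ be a continuous distribution function, unimodal at zero, with $|F(0)-\half|=\Delta$. Suppose that the batch estimators are independent and that, for some $r>0$ and all $j$,
\[
\sup_{u\in\mathbb{R}}\left|\PP(r(\est_j-\theta_0)\le u)-F(u)\right|\le\delta .
\]
Then
\[
\PP(\theta_0\notin\CI^{\mathrm{mode}}_\alpha)\le\alpha\,\{1+2(1+2t)\delta\}^{B_{\alpha,t,\Delta}} .
\]
\end{thm}

Since $(1+x)^B\le e^{Bx}\le(1-Bx)_+^{-1}$, this implies the bound $\alpha\{1-10B_{\alpha,t,\Delta}(1+t)\delta\}_+^{-1}$ in Theorem~4 of KBW. It also removes their hypothesis that the estimators are continuously distributed. The concavity inequality in the proof is the one that KBW take from Lanke's argument. The change is to apply it to the uniform variables that generate the estimators.

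\section{Conclusions and Future Directions}\label{sec:conclusions}
The coverage theorem for the \hulc{} follows from the positivity of the coefficients in~\eqref{eq:even}, and its second-order accuracy follows from the absence of a linear term. We have not revisited the results of KBW on width, on multivariate hulls, or on the accuracy of the subsampling estimate of $\Delta$.

It would be useful to have an equally direct treatment of intervals between inner order statistics, such as those of \citet{paul}. Our argument does not extend to them as it stands. For the interval between the second and third of four continuous estimators, the coefficient of $\prod_{j\le4}(2b_j)$ in the miscoverage probability is $-3/8$.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to\\ ``The \hulc{} Revisited: Coverage from an Even Expansion''
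\end{center}

\section{Proof of Lemma~\ref{lem:hull} and Theorem~\ref{thm:main}}\label{app:main}
Let $p_j=\PP(\est_j>\theta_0)$ and $q_j=\PP(\est_j<\theta_0)$. Let $b_j$ be the point nearest to zero in the non-empty interval $[p_j-\half,\,\half-q_j]$. Then $|b_j|=\max\{p_j-\half,\,q_j-\half,\,0\}$ is the median bias of $\est_j$, so $|b_j|\le\gamma$. The hull misses $\theta_0$ exactly when all the estimates are too large or all are too small. Hence, by independence and~\eqref{eq:even},
\begin{align*}
\PP(\theta_0\notin H_B)=\prod_jp_j+\prod_jq_j
&\le\prod_j(\half+b_j)+\prod_j(\half-b_j)\\
&=2^{1-B}\sum_{|J|\text{ even}}\ \prod_{j\in J}(2b_j)
~\le~2^{1-B}\sum_{|J|\text{ even}}(2\gamma)^{|J|}=P(B;\gamma).
\end{align*}
Under~\eqref{eq:exact}, the intervals defining the $b_j$ all reduce to the same single point, $\gamma$ or $-\gamma$. Both inequalities are then equalities. This proves Lemma~\ref{lem:hull}.

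Estimators from disjoint batches are independent. Applying the lemma with $\gamma=\Delta$, conditionally on $B^*$, gives $\PP(\theta_0\notin\CI_{\alpha,\Delta})\le\E[P(B^*;\Delta)]=\alpha$, with equality under~\eqref{eq:exact}. This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Lemma~\ref{lem:compare} and Theorem~\ref{thm:misspecified}}\label{app:misspecified}
By~\eqref{eq:even}, $P(k;x)=2^{1-k}\sum_{m\text{ even}}\binom km(2x)^m$, which is non-decreasing in $x\ge0$. This gives the first inequality in~\eqref{eq:first}. It also gives the third, whose left side equals $(1+2x)^kP(k;\gamma/(1+2x))$. The second holds because $|\half-\gamma-x|\le\half-\gamma+x$.

Inequality~\eqref{eq:second} is trivial for $k=1$. For $2\le m\le k$ we have $\binom km\le\binom km\binom m2=\binom k2\binom{k-2}{m-2}$, so
\[
\frac{P(k;x)}{P(k;0)}\le1+\binom k2\sum_{m=2}^k\binom{k-2}{m-2}(2x)^m=1+2k(k-1)x^2(1+2x)^{k-2}.
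\]
This proves Lemma~\ref{lem:compare}. In particular, for $1\le k\le B_{\alpha,\Delta}$ and $\gamma\in[0,\half]$,
\begin{equation}\label{eq:ratio}
\frac1{\rho(|\gamma-\Delta|)}\le\frac{P(k;\gamma)}{P(k;\Delta)}\le\rho(|\gamma-\Delta|),
\end{equation}
and the ratio is at least $1$ when $\Delta=0$.

By Lemma~\ref{lem:hull}, $\PP(\theta_0\notin\CI_{\alpha,\Delta})\le\E[P(B^*;\widetilde\Delta)]$, with equality under~\eqref{eq:exact}. Theorem~\ref{thm:misspecified} now follows from~\eqref{eq:ratio} and~\eqref{eq:calibration}.\qed

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
The identity $P_1=\half P_0+\Delta\{(\half+\Delta)^{B-1}-(\half-\Delta)^{B-1}\}$ and the definition of $B$ give
\begin{equation}\label{eq:neighbors}
P_1\le\alpha<P_0\le2P_1\qquad\mbox{and}\qquad P_1\le(\half+\Delta)P_0 .
\end{equation}
Let $I_0$ and $I_1$ indicate that the hulls from $B-1$ and $B$ batches miss $\theta_0$. Lemma~\ref{lem:hull} and~\eqref{eq:ratio} give $\E I_0\le\kappa P_0\le2\alpha\kappa$ and $\E I_1\le\kappa P_1\le\alpha\kappa$. These hulls are $\CI^{(0)}_\alpha$ and $\CI^{(1)}_\alpha$ on the event $\{B_{\alpha,\widehat\Delta}=B\}$, which proves~\eqref{eq:adaptive-fixed}.

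Now let $\gamma\in[0,\half]$ satisfy $|\gamma-\Delta|\le\eta\le C_{\alpha,\Delta}$. We first check that $B_{\alpha,\gamma}=B$.
\begin{itemize}
\item If $\Delta=0$, then $\rho(\eta)\le1+2B^2\eta^2e^{2B\eta}\le\alpha/P_1$ and $P(B-1;\gamma)\ge P_0>\alpha$.
\item If $\Delta>0$, then $\rho(\eta)\le\alpha/P_1$ and $(1+2\eta)^{B-1}\le(P_0/\alpha)^{1-1/B}<P_0/\alpha$. The latter gives $P(B-1;\gamma)>\alpha$ by~\eqref{eq:first}.
\end{itemize}
In both cases $P(B;\gamma)\le\rho(\eta)P_1\le\alpha<P(B-1;\gamma)$, as required.

By~\eqref{eq:calibration} at $\gamma$ and~\eqref{eq:ratio}, the number $\tau_{\alpha,\gamma}P_0+(1-\tau_{\alpha,\gamma})P_1$ lies between $\alpha/\rho(\eta)$ and $\alpha\rho(\eta)$. Subtracting $\tau_{\alpha,\Delta}P_0+(1-\tau_{\alpha,\Delta})P_1=\alpha$ yields
\[
|\tau_{\alpha,\gamma}-\tau_{\alpha,\Delta}|\,(P_0-P_1)\le\alpha\{\rho(\eta)-1\}.
\]

Run the two procedures with the same partitions and the same $U$. On $\{|\widehat\Delta-\Delta|\le\eta\}$, the difference of their miscoverage indicators, averaged over $U$, is $(\tau_{\alpha,\widehat\Delta}-\tau_{\alpha,\Delta})(I_0-I_1)$. Elsewhere it is at most $1$ in absolute value. The left side of~\eqref{eq:adaptive-random} is therefore at most
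\[
\PP(|\widehat\Delta-\Delta|>\eta)+\alpha\kappa\{\rho(\eta)-1\}\frac{P_0+P_1}{P_0-P_1}.
\]
By~\eqref{eq:neighbors}, the last fraction is at most $(\tfrac32+\Delta)/(\half-\Delta)$. For $\Delta=0$ this bound is $3$, and $\rho(\eta)-1\le2B^2\eta^2e^{2B\eta}$. For $\Delta>0$ it is at most $2/(\half-\Delta)$, and $\rho(\eta)-1\le2B\eta\rho(\eta)\le4B\eta$ because $\rho(\eta)\le\alpha/P_1\le2$. This proves~\eqref{eq:adaptive-random}.\qed

\section{Proof of Theorem~\ref{thm:unimodal}}\label{app:unimodal}
Condition on $B^*=k$. Let $F_j$ be the distribution function of $Y_j=r(\est_j-\theta_0)$. We may take $Y_j=F_j^{-1}(U_j)$, where the $U_j$ are independent and uniform on $(0,1)$. Since $F_j(Y_j-)\le U_j\le F_j(Y_j)$ and $F$ is continuous, $|U_j-F(Y_j)|\le\delta$. Set
\[
\lambda=\frac t{1+t},\qquad c=(1+2t)\delta,\qquad G=F-F(0),\qquad Z_j=U_j-F(0)+c,
\]
and note that $c-\delta=\lambda(c+\delta)\ge0$.

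The target lies to the left of $\CI^{\mathrm{mode}}_\alpha$ exactly when $\min_jY_j>\lambda\max_jY_j$. As $0\le\lambda<1$, this forces every $Y_j$ to be positive. Monotonicity and concavity of $G$ then give $G(Y_i)\ge G(\lambda Y_j)\ge\lambda G(Y_j)\ge0$ for all $i,j$. Hence $Z_i\ge0$ and
\[
Z_i\ge G(Y_i)+c-\delta\ge\lambda\{G(Y_j)+c+\delta\}\ge\lambda Z_j .
\]
So $(Z_1,\ldots,Z_k)$ lies in $\{z\in[0,a]^k:\min_jz_j\ge\lambda\max_jz_j\}$, where $a=1-F(0)+c$. This vector has density at most $1$, so the probability is at most the volume of that set. Splitting the set by its largest coordinate, the volume is
\[
k\int_0^a\{(1-\lambda)s\}^{k-1}\,ds=(1+t)^{1-k}a^k .
\]

The variables $-Y_j$ satisfy the same hypotheses with $1-F(-u)$ in place of $F(u)$. The same bound, with $a=F(0)+c$, therefore holds for the event that the target lies to the right. By the last inequality in~\eqref{eq:first}, the conditional miscoverage probability is at most
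\[
(1+t)^{1-k}\left\{(\half+c+\Delta)^k+(\half+c-\Delta)^k\right\}\le(1+2c)^kQ(k;t,\Delta).
\]
Averaging over $B^*\le B_{\alpha,t,\Delta}$ completes the proof.\qed

\end{document}
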